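# The Exact Price of Structural Attacks on Collective Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collective classifier uses the edges of a graph to improve on what node features alone can predict. We determine how much of this improvement survives an attacker who edits a constant fraction of the edges. In the two-class contextual stochastic block model with diverging signal-to-noise ratio, let $\eta$ be the error of the best feature-only classifier and $\beta$ the normalized attack budget. The optimal worst-case error is $(1-\sqrt{1-4\beta})/4$ below the breakdown point $\beta^*=2\eta(1-2\eta)$, and $\eta$ above it. A polynomial-time classifier attains this curve against additions and deletions, and deletions alone force it. The curve is continuous exactly when the features are at least 75% accurate. We also find the exact cost of remaining accurate on clean data, and give an optimal classifier for any number of classes. Finally, we show that bounded-depth graph neural networks can break down at half the optimal budget, however they are trained.

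## 1 INTRODUCTION

Linked nodes in a social or citation network tend to share a label. Collective classifiers use this tendency to correct the mistakes of a classifier that sees only node features.

An attacker who edits the links can turn them against the classifier. Zhou and Vorobeychik (2020) studied such attacks on Associative Markov Networks (AMN). They measured accuracy against the fraction of edited edges, with a feature-only classifier as the baseline. An ordinary AMN soon fell below the baseline, while their robustly trained AMN lost accuracy slowly and stayed above it. Attacks did more damage when features were weak, and graph convolutional networks were especially fragile. Their guarantee concerns the training objective, so it leaves open what the best accuracy curve is and at what budget the graph becomes worthless.

We answer both questions in the contextual stochastic block model, for all classifiers and every budget. Suppose that $N$ nodes form two classes, with edge probability $p$ within a class and $q<p$ across classes. Let $\eta$ be the Bayes error of the features, and let the attacker edit $\beta(p-q)N^2/2$ pairs of nodes. We prove that for $\beta\ne\beta^*$ the minimax error converges to

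$$
R_\eta(\beta)=\begin{cases}\dfrac{1-\sqrt{1-4\beta}}{4},&\beta<\beta^*:=2\eta(1-2\eta),\\[2mm] \eta,&\beta\ge\beta^*.\end{cases}\tag{1}
$$

The feature distribution and the class proportions matter only through $\eta$. The ability to add edges is worth nothing against an optimal defender. If $\eta\le1/4$, the error rises continuously to the baseline. If $\eta>1/4$, it jumps from $1/2-\eta$ to $\eta$.

For example, take balanced classes, $p=4q$, and features that are 55% accurate. Accuracy 95% is achievable against any attack on less than 10.8% of the edges. Beyond that fraction, no classifier can guarantee more than 55%.

The main difficulty is the upper bound. An attacked graph may be compatible with exponentially many labelings, and one prediction must be close to all of them. We show that many labelings are never more confusing than the worst two. This rests on a sharp inequality for fractional partitions of a probability space.

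Three further results follow. First, below $\beta^*$ optimal robustness costs no accuracy on clean data, whereas at large budgets every classifier that is accurate on clean data can be driven to twice the baseline error. Second, our classifier is minimax optimal for any number of classes and any pattern of connections. Third, local classifiers, including bounded-depth graph neural networks, can break down strictly before $\beta^*$. In the example above they all fall to 55% once slightly more than 5.4% of the edges are edited, under an attack that leaves our classifier with vanishing error.

**Related Work** The closest result is that of Makarychev et al. (2016) on community detection with adversarial edges. In our regime their error bound is $O(\beta)$, which identifies neither the curve nor a breakdown point. Ding et al. (2021) obtain weak recovery down to the Kesten–Stigum threshold under edge corruptions. Hopkins et al. (2026) come arbitrarily close to the optimal clean accuracy at every constant degree. Both results require a sufficiently small fraction of corrupted edges. Liu and Moitra (2022) obtain minimax rates under node corruptions, with the corruption term determined up to a constant factor. These works cover constant degrees, which we do not. To our knowledge, the exact optimal error at a given positive edge budget was not known, even without features.

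In graph learning, Bojchevski and Günnemann (2019) and Schuchardt et al. (2021) certify the predictions of a given model. Gosch et al. (2023) ask when edits change the Bayes decision for a single new node. Dongmo and Fokam Ninyim (2026) compute budgets at which a detector that weights several relations should abandon them. Moitra et al. (2016) showed that apparently helpful edits can shift the threshold for weak recovery. We find that such edits can defeat local classifiers arbitrarily far above that threshold.

Several of our tools are known. The first stage of the classifier is an algorithmic form of Scott's (2011) sparse regularity lemma, and controlling the noise in cut norm follows Guédon and Vershynin (2016). Predicting a Chebyshev center is the classical principle of optimal recovery, and our two-class lower bound is a two-point argument. The attack on local classifiers uses their inability to see past color refinement (Xu et al., 2019).

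## 2 BACKGROUND

We use the contextual stochastic block model (Deshpande et al., 2018), with general features. The pairs $(x_i,y_i^*)$ of feature and true label, $i=1,\dots,N$, are drawn independently from a fixed law $\mathcal D$ with $K$ labels. Given these, each edge $\{i,j\}$ is present independently with probability

$$q+(p-q)M(y_i^*,y_j^*),$$

where $M\in[0,1]^{K\times K}$ is fixed and symmetric. The numbers $0\le q<p\le1$ may depend on $N$. We assume

$$\mathrm{SNR}:=N(p-q)^2/p\longrightarrow\infty .$$

The divergence may be arbitrarily slow.

Our main subject is the *binary associative* case, in which the labels are $\pm1$ and $M(k,l)=\mathbf 1[k=l]$. There $f$ denotes a Bayes classifier for $y_i^*$ from $x_i$, and $\eta\in(0,1/2)$ is its error. We also write $f$ for the vector $(f(x_i))_i$. For $z\in[-1,1]^N$ and a labeling $y$, put

$$d(z,y)=\frac1N\sum_i\frac{1-z_iy_i}{2}.$$

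This is the expected error on $y$ of random labels with means $z_i$.

For an $N\times N$ matrix $H$, let

$$\|H\|_1=\frac1{N^2}\sum_{i,j}|H_{ij}|,\qquad \|H\|_\square=\frac1{N^2}\max_{S,T}\Big|\sum_{i\in S,\,j\in T}H_{ij}\Big|.$$

Alon and Naor (2006) give a deterministic polynomial-time algorithm that finds $S,T$ attaining at least a fraction $c_0$ of this maximum, where $c_0\in(0,1]$ is an absolute constant.

A *block* of a partition $\Pi$ of the nodes is a product of two of its parts. The matrix $H_\Pi$ is obtained by averaging $H$ over each block. For a labeling $y$, the matrix $M^y$ has entries $M(y_i,y_j)$.

## 3 OPTIMAL ROBUST CLASSIFICATION

### 3.1 MODEL

The attacker knows the graph, features, labels and classifier, but not the classifier's random bits. With budget $\beta$, it may edit at most $\beta(p-q)N^2/2$ pairs. For two balanced classes, this is asymptotically a fraction $2\beta(p-q)/(p+q)$ of the edges.

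Following Zhou and Vorobeychik, we call the attack *Struct-D* if it only deletes edges and *Struct-AD* if it may also add them. Our Struct-AD attacker has one joint budget and may edit any pair. An edit is *helpful* if it adds an edge where $M^{y^*}$ is $1$ or deletes one where $M^{y^*}$ is $0$.

The classifier knows the model and $\beta$, and sees the features and the attacked graph. Its error is the expected fraction of misclassified nodes. The *minimax error* is the infimum over classifiers of the supremum over attackers. A classifier is *consistent* if its error on unattacked graphs tends to zero.

It is convenient to write (1) as

$$R_\eta(\beta)=\max\{t\in[0,\eta]:\ 2t(1-2t)\le\beta\}.\tag{2}$$

### 3.2 THE CLASSIFIER

Fix a small $\delta>0$. The first stage replaces the attacked graph by a bounded matrix with boundedly many blocks. It works for every $K$ and $M$.

Let $G'$ be the attacked adjacency matrix, and set $H_{ij}=(G'_{ij}-q)/(p-q)$. Start from a partition $\Pi_0$ with boundedly many parts. In the binary case, use the partition by the value of $f$.

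Given $\Pi_s$, run the Alon–Naor algorithm on the restriction of $H-H_{\Pi_s}$ to each block. Let $\Pi_{s+1}$ be the refinement of $\Pi_s$ by all the sets found. After $J$ rounds, choose the $s<J$ that minimizes $\Phi(\Pi_{s+1})-\Phi(\Pi_s)$, where

$$\Phi(\Pi)=\frac1{N^2}\sum_{i,j}\phi\big((H_\Pi)_{ij}\big),\qquad\phi(t)=\sqrt{1+t^2}.$$

Put $\Pi=\Pi_s$ and $W=\operatorname{clip}(H_\Pi)$, where $\operatorname{clip}$ truncates entries to $[0,1]$. Define

$$\operatorname{cost}(y)=\|W-M^y\|_1 .$$

The next lemma says that the true labeling has low cost.

**Lemma 3.1.** *There is $J=J(\delta,\beta,K)$ such that, with probability $1-o(1)$ over the clean data, every attack with budget $\beta$ leaves*

$$\operatorname{cost}(y^*)\le\beta'+3\delta .$$

*Here $\beta'\le\beta$ is the budget spent on edits that are not helpful.*

*Proof.* Write $H=M^{y^*}+\Xi+\Delta$, where $\Delta=(G'-G)/(p-q)$ and $G$ is the clean adjacency matrix. Then $\|\Delta\|_1\le\beta$.

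Condition on the labels. The sum of $G-\mathbb EG$ over a fixed rectangle consists of independent terms bounded by $2$, with total variance at most $2pN^2$. Since $Np\to\infty$, Bernstein's inequality and a union bound over the $4^N$ rectangles show that all these sums are $O(N\sqrt{Np})$ with high probability. The diagonal of $\Xi$ contributes at most $p/(N(p-q))$ to its cut norm. Hence $\|\Xi\|_\square=O(\mathrm{SNR}^{-1/2})$. We work on this event.

Every partition $\Lambda$ with boundedly many parts now satisfies

$$\|\Xi_\Lambda\|_1\le|\Lambda|^2\|\Xi\|_\square=o(1),\qquad \|H_\Lambda\|_1\le\Gamma:=\beta+2 .$$

This applies to $\Pi_0,\dots,\Pi_J$. Their potentials lie in $[1,1+\Gamma]$, so the chosen increment is at most $\Gamma/J$.

Call a block of $\Pi$ *light* if $|H_\Pi|\le\Gamma/\delta$ on it. The other blocks contain at most a fraction $\delta$ of the entries. Since $\phi$ is convex and $\phi''$ is bounded away from zero on bounded intervals, there is $c=c(\Gamma/\delta)>0$ such that, for $|u|\le\Gamma/\delta$ and all $t$,

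$$\phi(t)-\phi(u)-\phi'(u)(t-u)\ge c\min\{|t-u|,|t-u|^2\}.$$

Apply this entrywise with $u=H_\Pi$ and $t=H_{\Pi_{s+1}}$. The linear term averages to zero on each block, and the left side is nonnegative on every block. For any $\gamma\in(0,1]$, we get

$$\|(H_{\Pi_{s+1}}-H_\Pi)\mathbf 1_{\rm light}\|_1\le\gamma+\frac{\Gamma}{c\gamma J}.$$

Choose $\gamma$ and then $J$ to make this at most $c_0\delta/K^2$. The rectangles found by the algorithm are unions of blocks of $\Pi_{s+1}$. So the cut norms of $H-H_\Pi$ on the light blocks, each normalized by $N^2$, sum to at most $\delta/K^2$.

Let $\Lambda$ be the refinement of $\Pi$ by the true labels. It splits each block into at most $K^2$ rectangles, so $\|(H_\Lambda-H_\Pi)\mathbf 1_{\rm light}\|_1\le\delta$. Clipping is 1-Lipschitz and has range $[0,1]$, and therefore

$$\|W-\operatorname{clip}(H_\Lambda)\|_1\le2\delta .$$

Finally, $H_\Lambda=M^{y^*}+\Xi_\Lambda+\Delta_\Lambda$. A helpful edit raises a block on which $M^{y^*}=1$ or lowers one on which $M^{y^*}=0$. It cannot move the clipped value away from $M^{y^*}$. Thus $\|\operatorname{clip}(H_\Lambda)-M^{y^*}\|_1\le\beta'+o(1)$. ∎

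From here to the end of Section 4.3 we consider the binary associative case. The second stage hedges against all labelings that could be the truth.

Call $y$ a *grid labeling* if the number of positive labels in each part $U$ of $\Pi$ is a multiple of $\lceil\delta|U|\rceil$. Every labeling is within distance $\delta$ of a grid labeling, and this rounding changes the cost by at most $2\delta$. Let

$$\mathcal Y=\{\text{grid labelings }y:\ \operatorname{cost}(y)\le\beta+5\delta,\ \ d(f,y)\le\eta+2\delta\}.$$

The classifier solves

$$\min_{z\in[-1,1]^N}\ \max_{y\in\mathcal Y}\ d(z,y)\tag{3}$$

and outputs independent labels with means $z_i$. If $\mathcal Y$ is empty, it outputs $f$.

The set $\mathcal Y$ is invariant under permutations within parts. By convexity, some optimal $z$ is constant on each part. Program (3) thus reduces to a linear program with $|\Pi|+1$ variables and at most $(1+1/\delta)^{|\Pi|}$ constraints besides the bounds on $z$. The total running time is a fixed polynomial in the input size, times a factor depending on $\delta$ and $\beta$.

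## 4 BOUND ANALYSIS

We first construct attacks that force the error (1). We then prove a set inequality and use it to bound the value of (3).

### 4.1 CONSTRUCTING STRUCTURAL ATTACKS

The attacker picks nodes whose features reveal nothing about their labels, and removes the information carried by their edges to the other nodes.

**Lemma 4.1.** *Let $0<t\le\eta$.*

*(a) If $\beta>2t(1-2t)$, one Struct-D attack gives every classifier error at least $t-o(1)$.*

*(b) If $\beta>4t(1-2t)$, one Struct-AD attack gives every consistent classifier error at least $2t-o(1)$.*

*Proof.* Let $\mathcal D_\pm$ be the measure $\Pr[x_i\in\cdot\,,\ y_i^*=\pm1]$. The measure $Q=\min(\mathcal D_+,\mathcal D_-)$ has total mass $\eta$. Independently put each node $i$ in a set $S$ with probability

$$\frac t\eta\cdot\frac{dQ}{d\mathcal D_{y_i^*}}(x_i).$$

Then $\Pr[i\in S,\ x_i\in\cdot\,,\ y_i^*=\pm1]=(t/\eta)Q$ for both signs. Each node lies in $S$ with probability $2t$. If $y^S$ denotes $y^*$ with the labels in $S$ reversed, then $(x,S,y^S)$ has the same law as $(x,S,y^*)$.

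(a) Delete each same-label edge between $S$ and its complement independently with probability $1-q/p$. Every pair across this cut is now an edge with probability $q$. The edge probabilities on either side are the same under $y^*$ and $y^S$. Hence $(G',x,S,y^*)$ and $(G',x,S,y^S)$ have the same law, and any classifier errs on half of $S$ in expectation.

A pair crosses the cut and has equal labels with probability $2t(1-2t)$. By the law of large numbers, the number of deletions is $(2t(1-2t)+o(1))(p-q)N^2/2$ with high probability. The attacker does nothing in the unlikely event that it would exceed its budget.

(b) In addition, insert each missing different-label edge across the cut with probability $(p-q)/(1-q)$. This asymptotically doubles the number of edits. Now $(G',x,y^S)$ is distributed as a clean sample. A consistent classifier returns $y^S$ up to error $o(1)$, and so errs on almost all of $S$. ∎

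### 4.2 AN INEQUALITY FOR FRACTIONAL PARTITIONS

In this subsection, $|A|$ is the probability of an event $A$ in a finite probability space. Fix a finite family of events, repetitions allowed, with weights $\nu_A>0$ such that

$$|A|\le\tfrac12\ \text{ for every }A,\qquad\sum_A\nu_A\mathbf 1_A\equiv1 .$$

The second condition gives, for every event $X$,

$$\sum_C\nu_C|C\cap X|=|X|.\tag{4}$$

Put $m_A=1-2|A|\ge0$ and

$$w(A,C)=\big(2|A\triangle C|-1\big)_+=\big(2|C\setminus A|-2|C\cap A|-m_A\big)_+ .$$

Call $A$ and $C$ *adjacent* if $w(A,C)>0$. Adjacent events satisfy $|A|+|C|>1/2$, so both have positive probability. Define the degree and the excess of $A$ by

$$\deg(A)=\sum_C\nu_Cw(A,C),\qquad\epsilon(A)=\deg(A)-2|A| .$$

We will show that the total weighted excess is at most zero. Fractions $0/0$ are read as $0$. As in a standard proof of Mantel's theorem, we begin with the degree sum of an adjacent pair.

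**Lemma 4.2.** *If $A$ and $B$ are adjacent, then $\epsilon(A)+\epsilon(B)\le0$.*

*Proof.* Let $a,b,\ell,r$ be the probabilities of $A\setminus B$, $B\setminus A$, $A\cap B$ and $(A\cup B)^c$. Adjacency means $a+b>1/2$, which gives $2a>m_B$ and $2b>m_A$. Also $m_A+m_B=2(r-\ell)$, so $r\ge\ell$.

For an event $C$, let $c_a,c_b,c_\ell,c_r$ be its masses in these four regions. We claim that

$$w(A,C)+w(B,C)\le\Big(2-\frac{m_B}a\Big)c_a+\Big(2-\frac{m_A}b\Big)c_b+\Big(2+\frac{2\ell}r\Big)c_r .$$

All coefficients on the right are nonnegative. If only $w(A,C)$ is positive, the left side is at most $2c_b+2c_r-m_A$, and the claim follows from $c_b\le b$. The case where only $w(B,C)$ is positive is symmetric. If both are positive, their sum is

$$4c_r-4c_\ell-2(r-\ell)\le4c_r-2(r-\ell)\frac{c_r}r=\Big(2+\frac{2\ell}r\Big)c_r .$$

Summing the claim with weights $\nu_C$ and using (4) gives

$$\deg(A)+\deg(B)\le2a-m_B+2b-m_A+2r+2\ell=2|A|+2|B|.\qquad∎$$

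Let $\mathcal P$ be the subfamily of events with positive excess. By Lemma 4.2, no two of them are adjacent. Many of them may share a neighbor, however, so we need one neighbor to pay for all of them together.

Fix $B$ in the family and write $m=m_B$. For an event $C$, set

$$c_1=|C\cap B|,\quad c_2=|C\setminus B|,\quad O_C=(B\cup C)^c,\quad s_C=\min\{2c_2,\ m+2c_1\},$$

and define $a_1,a_2$ in the same way for an event $A$. Then $w(B,C)=2c_2-s_C$. In particular, $s_C=m+2c_1$ if $C$ is adjacent to $B$, and $s_C=2c_2$ otherwise. By (4),

$$\epsilon(B)=2m-\sum_C\nu_Cs_C .\tag{5}$$

For $A$ adjacent to $B$, put $\theta_A=w(A,B)/(2|A|)$.

**Lemma 4.3.** *If $A$ and $C$ are both adjacent to $B$, then*

$$\theta_A\,w(A,C)\le s_C\frac{|A\cap O_C|}{|O_C|}+2a_1\frac{|C\cap O_A|}{|O_A|}.$$

*Proof.* We may assume $w(A,C)>0$. Let $n=|O_A\cap O_C|$ and $\ell=|(A\cap C)\setminus B|$, and put

$$u=|A\cap O_C|=a_2-\ell=|O_C|-n .$$

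Since $2|O_C|=m+m_C+2c_1$, the number $\lambda=s_C/(2|O_C|)$ lies in $[0,1]$. The same identity for $A$ gives $a_1\le|O_A|$.

The event $A\triangle C$ has mass $1-|B|-n-\ell$ outside $B$ and at most $a_1+c_1$ inside $B$. Hence

$$w(A,C)\le s_C+2a_1-2n-2\ell=2\lambda(u+a_1-\ell)+2(1-\lambda)(a_1-n-\ell).\tag{6}$$

Adjacency of $A$ and $B$ gives $a_1<a_2$ and $\theta_A\le a_2/(a_1+a_2)\le1$. Moreover,

$$(a_1+a_2)u-a_2(u+a_1-\ell)=(a_2-a_1)\ell\ge0 .$$

So $\theta_A(u+a_1-\ell)\le u$. After multiplication by $\theta_A$, the first term of (6) is at most $2\lambda u=s_Cu/|O_C|$. For the second term, use

$$a_1-n-\ell\le a_1-\frac{a_1n}{|O_A|}=a_1\frac{|C\cap O_A|}{|O_A|}.\qquad∎$$

**Lemma 4.4.** *Let $B\notin\mathcal P$, and let $\mathcal P_B$ consist of its neighbors in $\mathcal P$. Then*

$$\sum_{A\in\mathcal P_B}\nu_A\theta_A\,\epsilon(A)\le-\epsilon(B).$$

*Proof.* All sums over $A$ in this proof range over $\mathcal P_B$. Put $\kappa_A=\nu_A\theta_A$ and $\bar\kappa=\sum_A\kappa_A$. If $\bar\kappa\le1$, the claim follows from Lemma 4.2 and $\epsilon(B)\le0$.

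Suppose that $\bar\kappa>1$. Define

$$\sigma=2\sum_A\kappa_A|A|,\qquad\rho=\frac{\sigma-m}{|B|},\qquad T(C)=\sum_A\kappa_Aw(A,C).$$

Each neighbor of $B$ has $2|A|>m$, so $\sigma\ge m$. Also $\sigma=\sum_A\nu_Aw(A,B)\le\deg(B)\le2|B|$. Thus $0\le\rho\le2$. We bound $T(C)$ in three cases.

*Case 1: $C$ is not adjacent to $B$.* The function $h(t)=\sum_A\kappa_A(2|A|+2t-1)_+$ is convex, and $T(C)\le h(|C|)$. It satisfies

$$h(0)=0,\qquad h(|B|)=\sigma-\bar\kappa m\le\rho|B|,\qquad h(1/2)=\rho|B|+m .$$

Therefore $h(t)\le2t-(2-\rho)\min\{t,|B|\}$ on $[0,1/2]$. Since $c_1\le\min\{|C|,|B|\}$, we obtain

$$T(C)\le\rho c_1+2c_2=\rho c_1+s_C .$$

*Case 2: $C$ is adjacent to $B$ and $C\notin\mathcal P$.* Lemma 4.3 and (4) give

$$T(C)\le s_C+\sum_A2\nu_Aa_1\frac{|C\cap O_A|}{|O_A|}.$$

*Case 3: $C\in\mathcal P_B$.* Here $T(C)=0$, because no two members of $\mathcal P$ are adjacent.

Now sum with weights $\nu_C$ and apply (4):

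$$\sum_A\kappa_A\deg(A)=\sum_C\nu_CT(C)\le\rho|B|+\sum_{C\notin\mathcal P_B}\nu_Cs_C+\sum_A2\nu_Aa_1 .$$

We have $2a_1=s_A-m$ and $\sum_A\nu_A\ge\bar\kappa>1$. So the right side is at most $\sigma-2m+\sum_C\nu_Cs_C$, which equals $\sigma-\epsilon(B)$ by (5). Subtracting $\sigma$ completes the proof. ∎

**Theorem 4.5.** $\displaystyle\sum_{A,C}\nu_A\nu_C\big(2|A\triangle C|-1\big)_+\le2 .$

*Proof.* Sum Lemma 4.4 over $B\notin\mathcal P$ with weights $\nu_B$. All neighbors of a member of $\mathcal P$ lie outside $\mathcal P$, so

$$-\sum_{B\notin\mathcal P}\nu_B\epsilon(B)\ge\sum_{A\in\mathcal P}\nu_A\epsilon(A)\frac{\deg(A)}{2|A|}\ge\sum_{A\in\mathcal P}\nu_A\epsilon(A).$$

Hence $\sum_A\nu_A\deg(A)\le2\sum_A\nu_A|A|=2$. ∎

### 4.3 BOUNDING THE DEFENDER'S ERROR

A saddle point of (3) produces a fractional partition. This turns Theorem 4.5 into a deterministic bound on the radius of any set of low-cost labelings.

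**Lemma 4.6.** *Let $W\in[0,1]^{N\times N}$. Let $\mathcal Y$ be any nonempty set of labelings satisfying $\|W-M^y\|_1\le b$. Then the value $t$ of (3) satisfies $2t(1-2t)\le b$.*

*Proof.* Assume $t>0$. By the minimax theorem there is a saddle point $(z,\mu)$, where $\mu$ is a distribution on $\mathcal Y$. Take the support of $\mu$ as the probability space. For each node $i$ and sign $k$, define an event and a weight by

$$A_{i,k}=\{y:y_i\ne k\},\qquad\pi_{i,k}=\frac{1+kz_i}{2N}.$$

The weights sum to $1$. Discard the events of weight zero.

Since $z$ is a best response to $\mu$, each remaining event has probability at most $1/2$. Since $\mu$ is a best response to $z$, every $y$ in its support satisfies

$$\sum_A\pi_A\mathbf 1_A(y)=d(z,y)=t .$$

Theorem 4.5 therefore applies with $\nu=\pi/t$. The same identity gives $\sum_{A,C}\pi_A\pi_C|A\triangle C|=2t(1-t)$.

For $A=A_{i,k}$ and $C=A_{j,l}$, the number $\tau=|A\triangle C|$ equals either $\mu(y_i\ne y_j)$ or $\mu(y_i=y_j)$. Whatever the value of $W_{ij}$,

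$$\mathbb E_\mu|W_{ij}-M^y_{ij}|\ge\min\{\tau,1-\tau\}=|A\triangle C|-w(A,C).$$

Average with weights $\pi_A\pi_C$. Each node has total weight $1/N$, so

$$b\ge\mathbb E_\mu\|W-M^y\|_1\ge2t(1-t)-2t^2 .\qquad∎$$

We can now prove the main result.

**Theorem 4.7.** *Consider the binary associative model, and let $\beta>0$ with $\beta\ne\beta^*$. The minimax error converges to $R_\eta(\beta)$, both under Struct-D and under Struct-AD. A polynomial-time classifier attains this limit.*

*Proof.* For such $\beta$, the number $R_\eta(\beta)$ is the supremum of the $t\le\eta$ with $2t(1-2t)<\beta$. Lemma 4.1(a) gives the lower bound for Struct-D, and hence for Struct-AD.

For the upper bound, let $y^\circ$ be a grid labeling within distance $\delta$ of $y^*$. With probability $1-o(1)$, Lemma 3.1 applies and $d(f,y^*)\le\eta+\delta$. On this event $y^\circ\in\mathcal Y$ for every attack.

Let $t$ be the value of (3). The choice $z=f$ shows that $t\le\eta+2\delta$, and Lemma 4.6 gives $2t(1-2t)\le\beta+5\delta$. By (2), the error of the classifier is at most

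$$R_{\eta+2\delta}(\beta+5\delta)+\delta+o(1),$$

uniformly over attackers. The constraints in (2) are closed, so the first term has limit superior at most $R_\eta(\beta)$ as $\delta\to0$. Let $\delta$ tend to zero slowly enough with $N$ that the $o(1)$ term still vanishes and the running time remains polynomial. ∎

The upper bound uses nothing about $f$ except its error. Any feature-only classifier can take its place, with $\eta$ replaced by that classifier's error.

Next we determine the cost of insisting on accuracy for clean data.

**Theorem 4.8.** *Let $\beta>0$ with $\beta\notin\{\beta^*,2\beta^*\}$. Among consistent classifiers, the optimal limiting error under Struct-AD is*

$$\max\{R_\eta(\beta),\ 2R_\eta(\beta/2)\}.$$

*A polynomial-time classifier attains it. That classifier also has vanishing error under every attack of budget $\beta$ that makes only helpful edits.*

*Proof.* The two parts of Lemma 4.1 give the lower bound.

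For the upper bound, add one rule to the classifier: if some $y'\in\mathcal Y$ has cost at most $5\delta$, output $y'$. When the rule does not apply, the previous analysis holds. When it applies, $u=d(y',y^\circ)$ satisfies

$$u\le2\eta+4\delta,\qquad 2u(1-u)=\|M^{y'}-M^{y^\circ}\|_1\le\beta'+10\delta,$$

with $\beta'$ as in Lemma 3.1. By (2), $u\le2R_{\eta+2\delta}(\beta'/2+5\delta)$. Letting $\delta\to0$ as before gives the stated error.

If $\beta'=0$, the rule does apply, since $y^\circ$ qualifies. Then $u\le2R_{\eta+2\delta}(5\delta)$, which tends to zero because $\eta<1/2$. ∎

On $[0,\beta^*)$ the function $R_\eta$ is convex and vanishes at zero, so consistency is free there. Once $\beta>\min\{2\eta(1-\eta),2\beta^*\}$, every consistent classifier can be made worse than the feature-only baseline. For $\beta>2\beta^*$, its error can be driven to $2\eta$.

The same argument gives the exact error in the two-community problem of Makarychev et al. (2016), over an explicit range of budgets.

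**Corollary 4.9.** *Suppose that the two classes are equally likely, there are no features, and error is measured up to a global sign. For $0<\beta<2/9$, the minimax error converges to $(1-\sqrt{1-4\beta})/4$ and is attained in polynomial time.*

*Proof.* The attack in Lemma 4.1(a) works with $\eta=1/2$. For $t<1/4$, the labelings $y^*$ and $y^S$ are at distance $2t+o(1)$ even up to sign. The triangle inequality gives the lower bound.

For the upper bound, take $b=\beta+5\delta<2/9$, and let $s<1/3$ solve $s(1-s)=b$. Find a grid labeling $y'$ of cost at most $b$, and refine $\Pi$ by it. Any labeling of cost at most $b$ at distance $u$ from $y'$ has $2u(1-u)\le2b$, so $u\le s$ or $u\ge1-s$.

Let $\mathcal Y$ contain the grid labelings of cost at most $b$ within distance $s$ of $y'$. One of $\pm y^*$ is within distance $1/2$ of $y'$, so its rounding belongs to $\mathcal Y$. The value $t$ of (3) satisfies $t\le s<(1-s)/2$ and $2t(1-2t)\le s(1-s)$. Hence $t\le s/2$, and we let $\delta\to0$. ∎

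### 4.4 MORE THAN TWO CLASSES

Now let $K$ and $M$ be arbitrary. Suppose that the features take finitely many values and that $\mathcal D$ has full support.

A *confusion of cost $\beta$* consists of a finite set of types $u$ with probabilities $\alpha_u$ and features $x_u$, a symmetric matrix $W$ on types with entries in $[0,1]$, and a random labeling $\psi$ of the types. Every realization of $\psi$ must satisfy two conditions:

1. For $u\sim\alpha$, the pair $(x_u,\psi(u))$ has law $\mathcal D$.
2. $\sum_{u,v}\alpha_u\alpha_v\,|W_{uv}-M(\psi(u),\psi(v))|\le\beta$.

Its *value* is $\sum_u\alpha_u(1-\max_k\Pr[\psi(u)=k])$. Let $V(\beta)$ be the supremum of these values. This function is nondecreasing, so it has at most countably many discontinuities.

**Theorem 4.10.** *At every continuity point $\beta>0$ of $V$, the minimax error under Struct-AD converges to $V(\beta)$. A polynomial-time classifier attains this limit.*

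*Proof.* Take a confusion of cost less than $\beta$. The attacker draws $\psi$. It gives node $i$ a type $u_i\sim\alpha$ conditioned on $(x_{u_i},\psi(u_i))=(x_i,y_i^*)$. By condition 1, the types are independent samples from $\alpha$ and are independent of $\psi$.

The attacker then adds or deletes edges independently to make each edge probability $q+(p-q)W_{u_iu_j}$. By condition 2, this fits the budget with high probability. The types, features and resulting graph are jointly independent of $\psi$, while $y_i^*=\psi(u_i)$. Every classifier therefore has error at least the value of the confusion, minus $o(1)$.

For the upper bound, let $\Pi_0$ be the partition by feature. In a grid labeling, require the counts of the first $K-1$ labels in each part $U$ to be multiples of $\lceil\delta|U|/K\rceil$. Let $\mathcal Y$ contain the grid labelings of cost at most $\beta+5\delta$ whose empirical feature–label law $\mathcal D_y$ is entrywise within $2\delta$ of $\mathcal D$. By Lemma 3.1, with high probability $\mathcal Y$ contains a labeling within distance $\delta$ of $y^*$.

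Solve (3), with each $z_i$ now a distribution on labels and $d$ the expected error. This again reduces to a linear program of bounded size. By the minimax theorem, its value is

$$t=\frac1N\sum_i\big(1-\max_k\mu(y_i=k)\big)$$

for some distribution $\mu$ on $\mathcal Y$.

We turn $\mu$ into a confusion. Put $\gamma=2\delta/\min_{x,k}\mathcal D(x,k)$, and make each node a type of probability $(1-\gamma)/N$. The deficit $\mathcal D-(1-\gamma)\mathcal D_y$ is nonnegative and has mass $\gamma$. Its feature marginal does not depend on $y$.

For each feature, take an interval whose length is this marginal. For each $y$, cut the interval into labeled pieces according to the deficit. The common refinement supplies finitely many further types, on which we extend $W$ by zero. The result is a confusion of cost $\beta+5\delta+2\gamma$ and value at least $(1-\gamma)t$. Hence $(1-\gamma)t\le V(\beta+5\delta+2\gamma)$, and we let $\delta\to0$ slowly. ∎

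## 5 COMPARISON WITH GRAPH NEURAL NETWORKS

Call a classifier *local* if, for some fixed $L$, its prediction at a node is a possibly randomized function of the isomorphism class of the rooted radius-$L$ neighborhood, including features. The function may depend on $N$ and on the attack strategy. This covers message-passing networks of fixed depth, with any width, any aggregation rule and any training on independent data.

We take equally likely classes, and let $x_i$ be $y_i^*$ reversed with probability $\eta$. On the clean graph, the majority of the neighbors' features already has vanishing error. Locality therefore costs nothing until the graph is attacked.

**Theorem 5.1.** *In this model, suppose that $Np=N^{o(1)}$. In each of the following cases, one Struct-AD attack gives every local classifier error at least $\eta-o(1)$.*

*(a) $\beta>\frac12\min\{\eta(3-4\eta),\ 1-2\eta\}$. This threshold is smaller than $\beta^*$ whenever $\eta\ne1/4$.*

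*(b) $\beta>\beta^*/2$ and $q/p\ge(1-2\eta)/(1-\eta)$. In this case the attack makes only helpful edits.*

*Proof.* Call a node *right* if $x_i=y_i^*$ and *wrong* otherwise. List the edge probabilities of right–right, right–wrong and wrong–wrong pairs as a triple. In the clean graph the triple is $(p,q,p)$ for equal features and $(q,p,q)$ for opposite features. Call a triple $(a,b,c)$ *level* if

$$(1-\eta)a+\eta b=(1-\eta)b+\eta c .$$

By independent additions and deletions, the attacker makes both triples level. Put $g=(1-2\eta)(p-q)$. For equal features it uses $(p,q,p+g/\eta)$. This affects a fraction $\eta^2/2$ of the pairs and costs $\eta(1-2\eta)/2$. For opposite features it uses one of the following.

| Triple | Fraction of pairs affected | Total budget for both triples |
|---|---|---|
| $(q,\ q,\ q)$ | $\eta(1-\eta)$ | $\eta(3-4\eta)/2$ |
| $(q+g/(1-\eta),\ p,\ q)$ | $(1-\eta)^2/2$ | $(1-2\eta)/2$ |
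| $(q,\ p,\ q-g/\eta)$ | $\eta^2/2$ | $\eta(1-2\eta)$ |

These budgets hold up to $o(1)$ with high probability. The first two rows serve for (a). The third is available under the condition in (b), and that attack only adds same-label edges and deletes different-label edges.

Each node has one of four types $(x_i,y_i^*)$. We couple its radius-$L$ neighborhood in the attacked graph with the corresponding four-type Poisson branching process. With high probability, all type counts are within $N^{2/3}$ of their means. Both the neighborhood and the first $L$ generations have expected size $N^{o(1)}$, so with high probability they have at most $N^{1/10}$ nodes.

Each step of a breadth-first exploration reveals four binomial variables. Each is within total variation distance $O(pN^{2/3})=N^{-1/3+o(1)}$ of its Poisson counterpart. The probability of a non-tree edge among the explored nodes is $O(N^{1/5}p)$. Hence the coupling fails with probability $o(1)$.

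Because the triples are level, the numbers of children with each feature are independent Poisson variables whose means depend only on the parent's feature. By induction on depth, the law of the tree with its features depends on the root's type only through the root's feature. Given that feature, the tree is independent of the root's label. No function of the tree can have error below $\eta$. ∎

Between the threshold in (a) and $\beta^*$, the graph is worthless to every local classifier, although the optimal error is below $\eta$. Under the attack in (b), the classifier of Theorem 4.8 has vanishing error. Part (b) also bears on the choice of threat model. Zhou and Vorobeychik exclude same-label additions as unlikely to serve an attacker of an AMN. When a graph neural network is evaluated, such edits cannot safely be ignored.

## 6 CONCLUSION

We determined the optimal error of collective classification as a function of the attack budget, in closed form for two associative classes and by a variational formula in general. The closed form identifies the budget at which the graph becomes worthless, the feature quality at which gradual loss turns into a jump, and the cost of accuracy on clean data. Local classifiers can fail to reach this curve.

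The results are asymptotic and assume a diverging signal-to-noise ratio. The classifier must be told the budget, and its running time has a tower-type dependence on $1/\delta$. It remains open to find the curve at constant degree, to attain it below $\beta^*$ without knowing the budget, and to attain it with a practical algorithm.
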